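# Sharp Corruption Thresholds for Learning Single-Index Models under Spiked Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

A covariance spike with whitened target alignment $m\asymp d^{-r}$, $0<r<1/4$, lowers the sample cost of efficiently learning a Gaussian single-index model with generative exponent $k\ge3$ from $d^{k/2}$ to $\tilde O(d^{1+2r(k-2)})$. We determine how much corruption this gain survives, assuming a known covariance, a known bounded link, and Gaussian label noise. When the label distribution is perturbed by $\epsilon$ in total variation, the gain is lost in $k-2$ jumps, each by a factor $d^{1/2-2r}$. The jumps occur at the vanishing levels $\epsilon\asymp m^{k-\ell}/\log^{\ell/2}d$, $2\le\ell\le k-1$, and we find their exact leading constants. When inputs can be corrupted too, we find sharp thresholds at the even values of $\ell$, where the jump is at least $d^{1-4r}$. Sample sizes are given up to logarithmic factors. The lower bounds hold for statistical query (SQ) algorithms and low-degree estimators, and the upper bounds come from polynomial-time algorithms that use the samples directly.

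## 1. Introduction

Input structure is a common explanation for why learning is easier than isotropic theory predicts. The explanation is more convincing if the benefit persists when the model holds only approximately. We examine this for the spiked single-index model (SIM) of [17, 21]:

$$y=f^\star\Big(\frac{\langle u^\star,x\rangle}{\|\Sigma^{1/2}u^\star\|}\Big)+\xi,\quad x\sim\mathcal N(0,\Sigma),\quad \xi\sim\mathcal N(0,\sigma^2),\quad \Sigma=\frac{I_d+\kappa\theta\theta^\top}{1+\kappa}.\tag{1.1}$$

Suppose $\kappa\asymp d^{r_2}$ and $\langle u^\star,\theta\rangle\asymp d^{-r_1}$. Whitening gives the equivalent model [21, Lemma 2]

$$y=f^\star(\langle u,z\rangle)+\xi,\quad z\sim\mathcal N(0,I_d),\quad \|u\|=1,\quad \langle u,\theta\rangle=m\asymp d^{-r},\tag{1.2}$$

where $r=\max\{r_1-r_2/2,0\}$. For generative exponent $k\ge3$ and $r<1/4$, Waber, Mousavi-Hosseini and Erdogdu [21] learn $u$ from $\tilde O(d^{1+2r(k-2)})$ samples and prove an SQ lower bound of order $d^{2rk}$.

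We ask how far their upper bound extends to corrupted data. For a Lipschitz link, an adversary can erase the benefit of the spike by generating labels from the direction of $u-m\theta$, which changes an $O(m)$ fraction of them. One might expect corruption far below $m$ to be harmless. In fact, the first polynomial loss occurs near $m^{k-2}$.

### 1.1. Contributions

We assume $0<r<1/4$, $k\ge3$, $\sigma>0$, a known covariance and a known bounded link. Samples are i.i.d. from a corrupted distribution. Put

$$N_\ell:=d^{\ell/2}m^{-2(k-\ell)}\asymp d^{\ell/2+2r(k-\ell)}.$$

Then $N_2$ is the rate of [21] and $N_k=d^{k/2}$ is the isotropic rate.

- **Computational lower bounds.** We give explicit levels $\epsilon^{\rm lab}_\ell\asymp m^{k-\ell}/\log^{\ell/2}d$ for $1\le\ell\le k-1$. For any fixed $\delta>0$, label corruption $(1+\delta)\epsilon_\ell^{\rm lab}$ forces $n=\tilde\Omega(N_{\ell+1})$. This holds for polynomially many statistical queries and for estimators of polylogarithmic degree.

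- **Upper bounds with the same constants.** For $2\le\ell\le k-1$, a polynomial-time algorithm tolerates label corruption $(1-\delta)\epsilon_\ell^{\rm lab}$ with $\tilde O(N_\ell)$ samples. In these frameworks, the rate of [21] therefore extends up to $\epsilon_2^{\rm lab}$ and no further.

- **Corrupted inputs.** For even $\ell\le k-1$, we find the exact level at which corruption of inputs and labels raises the cost from $\tilde O(N_\ell)$ to $\tilde\Omega(N_{\ell+2})$. All the jumps are computational, since $O(d)$ samples suffice information-theoretically.

| Corruption level | Labels only | Inputs and labels |
|---|---|---|
| $m^3/\sqrt{\log d}$ to $m^2/\log d$ | $d^{1+4r}$ | $d^{1+4r}$ |
| $m^2/\log d$ to $m/\log^{3/2}d$ | $d^{3/2+2r}$ | $d^2$ |
| $m/\log^{3/2}d$ to $d^{-c_0}$ | $d^2$ | $d^2$ |

*Table 1: Matching bounds, up to logarithms, for $k=4$ and any fixed $c_0\in(0,r)$. An example is $f^\star(x)=x^2e^{-x^2}$ [4]. The constants at the boundaries are given in (4.1).*

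## 2. Related work

The generative exponent and the isotropic rate $d^{k/2}$ are due to [4]. In [14], a spherical harmonic of degree $j$ and strength $\lambda$ is shown to cost about $d^{j/2}/\lambda^2$ samples, and our $N_j$ has this form. Learning with a covariance spike was studied in [1, 17, 21, 23], without adversarial corruption.

For isotropic inputs and adversarial labels, [22] gives a constant-factor agnostic learner using $\tilde O(d^{\lceil l/2\rceil})$ samples at fixed accuracy, where $l$ is the information exponent. Closest to our work, [8] characterizes robust learning of multi-index models by the degree $j$ of the conditional moments that survive the noise, with complexity $d^{\Theta(j)}$. That precision does not separate the rates considered here. Corrupted inputs in single-index models are treated in [5], and [7] compares response corruption with full corruption in linear regression.

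Several of our tools are borrowed. Hiding a direction by moment matching, including corrections on an interval of length about $\sqrt{\log(1/\epsilon)}$, comes from [12]. The duality with polynomial approximation appears in [11]. Our SQ proof uses the tensor-power argument of [2], and our estimation bound uses cumulants and dual certificates as in [18, 19]. The algorithms build on unbalanced tensor unfolding [3, 14] and filtering [9]. What is new is the resulting phase diagram of the spiked model, with the constants at its boundaries attained from both sides.

## 3. Preliminaries

Fix $\sigma>0$ and a bounded measurable $f^\star$. Let $h_j$ be the orthonormal Hermite polynomials for $\gamma=\mathcal N(0,1)$, and let $\zeta_j(y)=\mathbb E[h_j(\langle u,z\rangle)\mid y]$. The generative exponent $k$ is the least $j\ge1$ with $\zeta_j\ne0$. Throughout, $3\le k<\infty$, $0<r<1/4$, $m>0$, and $d$ is large. The learner knows $f^\star,\sigma,\Sigma,\theta$ and $m$.

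**Remark.** It suffices that $f^\star$ be bounded on $[-1,1]$, say by $B$. Gaussian convolution is injective, so $\zeta_2=0$ gives $\int(x^2-1)\mathbf 1\{|f^\star(x)|>B\}\,d\gamma=0$. Hence $|f^\star|\le B$ almost everywhere.

### 3.1. Corruption and classes of learners

**Definition 1.** Let $P_u$ be the law of $(z,y)$ in (1.2). A *general $\epsilon$-corruption* is a law $\tilde P$ with $\mathrm{TV}(\tilde P,P_u)\le\epsilon$. It is a *label $\epsilon$-corruption* if its $z$-marginal is still $\mathcal N(0,I_d)$.

Given a $[0,1]$-valued query with mean $p$ under $\tilde P$, the oracle $\mathrm{VSTAT}(n)$ [13] returns $p$ up to error $\max\{1/n,\sqrt{p(1-p)/n}\}$.

An estimator has *coordinate degree* at most $D$ [15] if it is a sum of square-integrable functions, each depending on at most $D$ samples. This class contains all polynomials of degree $D$, even after arbitrary square-integrable preprocessing of each sample.

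### 3.2. The spike coordinate as a second label

Write $u=m\theta+\sqrt{1-m^2}\,v$, where $v\perp\theta$ is a unit vector. Let $s=\langle\theta,z\rangle$, $z_\perp=z-s\theta$ and $w=\langle v,z_\perp\rangle$. The learner observes $(y,s)$ and $z_\perp$, and must find $v$.

Let $\nu$ be the law of $y$, and let $\mathbb E_0$ denote expectation under $\nu\otimes\gamma\otimes\gamma$. Let $L_m(y,s,w)$ be the clean density relative to this product measure. Define

$$c_j(y,s)=\int L_m(y,s,w)h_j(w)\,d\gamma(w),\qquad b_j(y,s)=\tbinom kj^{1/2}\zeta_k(y)h_{k-j}(s).$$

**Lemma 2 (Size of the moments).** *For $1\le j\le k$, we have $\mathbb E_0[(c_j-m^{k-j}b_j)^2]^{1/2}=O(m^{k-j+1})$.*

The proof is in Appendix A.1. The spike thus creates a signal of size $m^{k-j}$ in each degree $1\le j<k$. Low degrees are cheaper to estimate, but they are also cheaper to erase.

## 4. Main Results: Computational Bounds for the Corrupted Spiked SIM

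Put $\mu_\ell=m^{k-\ell}$, $t_\ell=\sqrt{2\log(1/\mu_\ell)}$, and

$$a_\ell=\sqrt{\ell!}\,\mu_\ell\,\mathbb E_0|b_\ell|,\qquad \chi_\ell=\begin{cases}2^{1-\ell}&\ell\text{ odd},\\ 2^{1-\ell}\cos^{-\ell}\frac{\pi}{2\ell}&\ell\text{ even}.\end{cases}$$

For $1\le\ell\le k-1$, define

$$\epsilon_\ell^{\rm lab}=\frac{a_\ell}{2\chi_\ell\,t_\ell^\ell},\qquad\qquad \epsilon_\ell^{\rm gen}=\frac{2^{\ell-3}a_\ell}{t_\ell^\ell}\quad(\ell\text{ even}).\tag{4.1}$$

To mark the end of the range we study, set $\epsilon_k^{\rm lab}=\epsilon_k^{\rm gen}=d^{-c_0}$ for an arbitrary fixed $c_0\in(0,r)$. Fix $\delta\in(0,1)$.

### 4.1. Lower bounds

We treat two cases together:

- **(L)** label corruption, $1\le\ell\le k-1$, $\epsilon\ge(1+\delta)\epsilon_\ell^{\rm lab}$, and $J=\ell+1$;
- **(G)** general corruption, $\ell$ even, $2\le\ell\le k-1$, $\epsilon\ge(1+\delta)\epsilon_\ell^{\rm gen}$, and $J=\ell+2$.

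In each case we construct an $\epsilon$-corruption $\tilde P_v$ for every $v$, and draw $v$ uniformly from the unit sphere of $\theta^\perp$. There are constants $c,C>0$ such that the next two theorems hold for all integers $D,n$ with

$$1\le D\le d^{1-4r},\qquad n\le cN_J/D^{J/2}.\tag{4.2}$$

**Theorem 3 (SQ lower bound).** *In cases (L) and (G), under (4.2), there is a valid $\mathrm{VSTAT}(n)$ oracle for $\tilde P_v$ with the following property. The unit vector $\hat u$ returned by any algorithm making $q$ queries satisfies*

$$\mathbb P\big(|\langle\hat u,u\rangle|>m+d^{-1/4}\big)\le qe^{-D}+o(1).$$

**Theorem 4 (Low-degree lower bound).** *In cases (L) and (G), under (4.2), let $p\in\{1,2\}$. Every $(\mathbb R^d)^{\otimes p}$-valued estimator $F$ of coordinate degree at most $D$, computed from $n$ samples of $\tilde P_v$, satisfies*

$$\mathbb E\langle F,u^{\otimes p}\rangle\le(m+Cd^{-1/4})^p\,(\mathbb E\|F\|^2)^{1/2}.$$

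**Remark.** Since $d^{-1/4}=o(m)$, these learners do asymptotically no better than returning $\theta$. The case $p=2$ also rules out recovery up to sign.

**Remark.** Case (L) with $\ell=1$ raises the SQ bound $d^{2rk}$ of [21] to their upper bound $d^{1+2r(k-2)}$, up to logarithms, once an $o(m^{k-1})$ fraction of labels is corrupted. We make no optimality claim below $\epsilon_1^{\rm lab}$.

### 4.2. Upper bounds

**Theorem 5 (Information-theoretic upper bound).** *For every fixed $\eta>0$ and every $\epsilon=o(1)$, an estimator using $O(d)$ samples from any general $\epsilon$-corruption achieves $|\langle\hat u,u\rangle|\ge1-\eta$ with probability $1-o(1)$.*

We say that an algorithm *learns* $u$ if $|\langle\hat u,u\rangle|\ge1-d^{-\Omega(1)}$ with probability $1-o(1)$, uniformly over $v$ and the corruption. Evaluating $\operatorname{sign}\zeta_k$ counts as one operation.

**Theorem 6 (Label corruption).** *Let $2\le\ell\le k$ and $\epsilon\le(1-\delta)\epsilon_\ell^{\rm lab}$. A polynomial-time algorithm learns $u$ from $\tilde O(N_\ell)$ samples of any label $\epsilon$-corruption.*

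**Theorem 7 (General corruption).** *Let $2\le\ell\le k$ be even and $\epsilon\le(1-\delta)\epsilon_\ell^{\rm gen}$. A polynomial-time algorithm learns $u$ from $\tilde O(N_\ell)$ samples of any general $\epsilon$-corruption.*

Like the power iteration in [21], these algorithms use the samples directly. We do not claim that they are SQ algorithms or low-degree estimators. Taking $D=\lceil\log^2d\rceil$ in (4.2) gives the following.

**Corollary 8 (Two staircases).** *The lower and upper bounds both equal $N_\ell$, up to logarithmic factors, in the following ranges:*

1. *label corruption, $2\le\ell\le k$, and $(1+\delta)\epsilon_{\ell-1}^{\rm lab}\le\epsilon\le(1-\delta)\epsilon_\ell^{\rm lab}$;*
2. *general corruption, even $2\le\ell\le k$, and $(1+\delta)\epsilon_{\ell-2}^{\rm gen}\le\epsilon\le(1-\delta)\epsilon_\ell^{\rm gen}$, where $\epsilon_0^{\rm gen}:=\epsilon_1^{\rm lab}$.*

**Remark.** [Why the odd steps disappear] Outliers of mass about $m^k$ at distance about $1/m$ have moments of the same sizes $m^{k-j}$ as those created by the spike. They can move an odd moment in either direction, but they can only increase an even one. For odd $k$ and general corruption above $(1+\delta)\epsilon_{k-1}^{\rm gen}$, our lower bound $N_{k+1}$ exceeds $d^{k/2}$. We give no matching algorithm in that range.

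## 5. Conclusion

For known bounded links with Gaussian noise and $0<r<1/4$, we have located the corruption levels at which a known spike loses its benefit, as measured by SQ and low-degree bounds. Two points stand out.

1. *The benefit is fragile.* The fastest rate relies on a signal of size $m^{k-2}$, which a smaller fraction of corrupted labels can erase.
2. *The loss is abrupt.* Near a threshold, increasing $\epsilon$ by any fixed percentage can multiply the sample cost by a power of $d$.

**Future directions.** The behavior inside the critical windows remains open. It is also open whether the odd steps survive an adversary who sees the whole sample before changing labels.

## References

[1] J. Ba, M. A. Erdogdu, T. Suzuki, Z. Wang, D. Wu. Learning in the presence of low-dimensional structure: a spiked random matrix perspective. NeurIPS, 2023.

[2] M. Brennan, G. Bresler, S. Hopkins, J. Li, T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. COLT, 2021.

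[3] A. Damian, J. D. Lee, J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. 2025.

[4] A. Damian, L. Pillaud-Vivien, J. D. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. COLT, 2024.

[5] S. Das, S. Chatterjee, J. Batra. Convex basins in single-index model loss landscapes: applications to robust recovery under strong adversarial corruption. arXiv:2605.29497.

[6] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[7] I. Diakonikolas, C. Gao, D. Kane, A. Pensia, D. Xie. Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

[8] I. Diakonikolas, G. Iakovidis, D. Kane, L. Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475.

[9] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS, 2016.

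[10] I. Diakonikolas, D. Kane, A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. NeurIPS, 2020.

[11] I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. COLT, 2021.

[12] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

[13] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*, 2017.

[14] N. Joshi, H. Koubbi, T. Misiakiewicz, N. Srebro. Learning single-index models via harmonic decomposition. arXiv:2506.09887.

[15] D. Kunisky. Low coordinate degree algorithms I: universality of computational thresholds for hypothesis testing. 2024.

[16] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

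[17] A. Mousavi-Hosseini, D. Wu, T. Suzuki, M. A. Erdogdu. Gradient-based feature learning under structured data. NeurIPS, 2023.

[18] T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 2022.

[19] Y. Sohn, A. Wein. Sharp phase transitions in estimation with low-degree polynomials. STOC, 2025.

[20] J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*, 2016.

[21] J. Waber, A. Mousavi-Hosseini, M. A. Erdogdu. Fundamental limits of learning single-index models under structured data.

[22] P. Wang, N. Zarifis, I. Diakonikolas, J. Diakonikolas. Sample and computationally efficient robust learning of Gaussian single-index models. arXiv:2411.05708.

[23] R. Wang. Learning a hidden index beyond input-aware feature spans. arXiv:2612.25634.

---

**Notations.** Constants $c,C$ may depend on all fixed parameters, but not on $d,n,D$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. In Theorem 4 and Appendix A.5, tensors carry the Euclidean norm. We write $x_\pm=\max\{\pm x,0\}$, and $\mathsf T_\ell$ is the Chebyshev polynomial of the first kind.

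## Appendix A. Proof of Computational Lower Bounds

### A.1. Hermite coefficients

Let $L(y,x)$ be the density of $(y,\langle u,z\rangle)$ relative to $\nu\otimes\gamma$. With $m'=\sqrt{1-m^2}$, we have $L_m(y,s,w)=L(y,ms+m'w)$.

Two $\mathcal N(\cdot,\sigma^2)$ densities with bounded means have ratio at most $K(y):=e^{C(1+|y|)}$ at $y$. Hence

$$1/K\le L_m\le K,\qquad|\zeta_j|\le K,\qquad|c_j|\le K.$$

Since $\nu$ is subgaussian, all moments of $K$ are finite. Define $\|c\|_*^2=\mathbb E_0[K^3c^2]$.

Let $I=[-C_1\sqrt{\log d},C_1\sqrt{\log d}]$ and $G=\{(y,s)\in I^2\}$. Choose $C_1$ so that $\mathbb E_0[K^5\mathbf 1_{G^c}]\le d^{-2k}$. On $G$ we have $K\le d^{o(1)}$.

**Lemma 9.** *For $1\le j\le k$, we have $\|c_j-m^{k-j}b_j\|_*\le Cm^{k-j+1}$. Moreover, $|c_j|\le d^{o(1)}m^{k-j}$ almost everywhere on $G$.*

**Proof.** Expand $L=1+\sum_{i\ge k}\zeta_ih_i$. The Hermite addition formula gives

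$$c_j=m'^j\sum_{i\ge k}\tbinom ij^{1/2}m^{i-j}\zeta_i(y)h_{i-j}(s).$$

The term $i=k$ is $(1+O(m^2))m^{k-j}b_j$. The other terms are orthogonal in $s$, so their sum has squared norm at most $\mathbb E_0[K^5]\sum_{i>k}\binom ijm^{2(i-j)}\le Cm^{2(k-j+1)}$.

For the pointwise bound, use $\sqrt{i!}\,h_i(s)=\int(s+\sqrt{-1}\,x)^i\,d\gamma(x)$. This is at most $(|s|+\sqrt i)^i$ in modulus, so $|h_i(s)|\le(2+2|s|)^i$. On $G$, the series is therefore at most $CK\,(Cm\sqrt{\log d})^{k-j}$. □

Since $K\ge1$, this proves Lemma 2.

### A.2. An extremal problem

Let $\chi_\ell(t)$ be the minimum of $\max_{[-t,t]}|p|$ over monic polynomials $p$ of degree $\ell$ with $\int p\,d\gamma=0$.

**Lemma 10.** *As $t\to\infty$, we have $\chi_\ell(t)=(\chi_\ell+o(1))t^\ell$.*

**Proof.** Write $p(w)=t^\ell q(w/t)$ with $q$ monic. If $q$ is bounded on $[-1,1]$, its coefficients are bounded, and $\int q(w/t)\,d\gamma=q(0)+O(t^{-2})$. Adding a constant of size $O(t^{-2})$ therefore converts the mean-zero constraint into $q(0)=0$, and conversely. It remains to minimize $\max_{[-1,1]}|q|$ subject to $q(0)=0$.

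For odd $\ell$, the unconstrained minimizer $2^{1-\ell}\mathsf T_\ell$ satisfies the constraint.

For $\ell=2h$, symmetrization lets us take $q(x)=\bar q(x^2)$, where $\bar q$ is monic of degree $h$ and $\bar q(0)=0$. Put $\alpha=\cos(\pi/\ell)$ and consider

$$\bar q_*(x)=2^{1-h}(1+\alpha)^{-h}\,\mathsf T_h\big((1+\alpha)x-\alpha\big).$$

It is monic, and it vanishes at $0$ because $-\alpha$ is a root of $\mathsf T_h$. Its norm on $[0,1]$ is $2^{1-h}(1+\alpha)^{-h}=\chi_\ell$, attained with alternating signs at $h$ points of $(0,1]$.

If $\bar q$ had smaller norm, $\bar q_*-\bar q$ would vanish at $0$ and at $h-1$ positive points. This is impossible for a nonzero polynomial of degree at most $h-1$. □

Fix bounded functions $g_0,\dots,g_k$ with $\int g_ih_j\,d\gamma=\mathbf 1_{i=j}$ for $0\le i,j\le k$. They exist because the Gram matrix of the functions $h_j\mathbf 1_{[-1,1]}$ is invertible.

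**Lemma 11 (Nearly optimal dual functions).** *Fix $\eta\in(0,1)$ and let $t$ be large.*

1. *There is $g$ with $\int gh_j\,d\gamma=\mathbf 1_{j=\ell}$ for $1\le j\le\ell$ and $\|g\|_{L^1(\gamma)}\le(1+\eta)\sqrt{\ell!}/(\chi_\ell t^\ell)$.*
2. *For even $\ell$, there is $g$ with $\int gh_j\,d\gamma=\mathbf 1_{j=\ell}$ for $0\le j\le\ell+1$ and $\|g\|_{L^1(\gamma)}\le(1+\eta)2^{\ell-1}\sqrt{\ell!}/t^\ell$.*

*In both cases, $\|g\|_\infty\le Ce^{t^2/2}$ and $|\int gh_j\,d\gamma|\le Ct^{j-\ell}$ for $j\le k$.*

**Proof.** On $\mathrm{span}(h_1,\dots,h_\ell)\subset C[-t,t]$, the functional that returns the coefficient of $h_\ell$ has norm $\sqrt{\ell!}/\chi_\ell(t)$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\vartheta$ on $[-t,t]$ with that total variation norm.

For part 2, use $\mathrm{span}(h_0,\dots,h_\ell)$. By Chebyshev's theorem, the norm is then $2^{\ell-1}\sqrt{\ell!}/t^\ell$. Symmetrize $\vartheta$, so that it also annihilates $h_{\ell+1}$.

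To obtain a bounded density, choose $\varrho\in(0,1)$ with $\varrho^{-\ell}=1+\eta/2$. The density of $\mathcal N(\varrho x,1-\varrho^2)$ relative to $\gamma$ is

$$\mathcal M(x,w)=(1-\varrho^2)^{-1/2}\exp\Big(\frac{x^2}2-\frac{(x-\varrho w)^2}{2(1-\varrho^2)}\Big).$$

It satisfies $0\le\mathcal M\le Ce^{x^2/2}$ and $\int\mathcal M(x,w)h_j(w)\,d\gamma(w)=\varrho^jh_j(x)$. These facts and Lemma 10 give all the claims for $g=\varrho^{-\ell}\int\mathcal M(x,\cdot)\,d\vartheta(x)$. □

### A.3. The corrupted distributions

We construct a density $\tilde L(y,s,w)$ and write $\tilde c_j=\int\tilde Lh_j\,d\gamma(w)$. The law $\tilde P_v$ has density $\tilde L(y,s,\langle v,z_\perp\rangle)$ relative to $\nu\otimes\mathcal N(0,I_d)$.

**Proposition 12.** *In cases (L) and (G), there is $\tilde L\ge L_m/2$ with $\tilde c_0\le2K$ such that $\tilde P_v$ is an $\epsilon$-corruption of the required type. Moreover, for all $\rho\in[0,1]$,*

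$$\sum_{j\ge1}\|\tilde c_j\|_*^2\rho^j\le Cm^{2k}x^Je^{Cx}+Cd^{-2k},\qquad x:=\rho/m^2.\tag{A.1}$$

**Proof.** Write $\mu=\mu_\ell$. Take a small constant $\eta>0$ and set $t=(1-\eta)t_\ell$, so that $e^{t^2/2}\le\mu^{\eta-1}$.

*Case (L).* For $1\le j\le\ell$, define

$$\bar c_j(y,s)=\mathbf 1_G\Big(c_j(y,s)-\frac1{\nu(I)}\int_Ic_j(y',s)\,d\nu(y')\Big).$$

Since $\int L_m\,d\nu=1$, we have $\int c_j\,d\nu=0$. The subtracted term is therefore at most $2d^{-2k}$ in modulus. Thus $\int\bar c_j\,d\nu=0$, $\|c_j-\bar c_j\|_*\le Cd^{-k}$ and $|\bar c_j|\le d^{o(1)}m^{k-j}$.

With $g$ from Lemma 11(1), put

$$\Delta=\bar c_\ell(y,s)g(w)+\sum_{j=1}^{\ell-1}\bar c_j(y,s)g_j(w),\qquad\tilde L=L_m-\Delta.$$

Outside $G$ we have $\Delta=0$. On $G$ we have $|\Delta|\le d^{o(1)}\mu^\eta$, while $L_m\ge d^{-o(1)}$. Hence $|\Delta|\le L_m/2$. Also $\int\Delta\,d\nu=0$, so $\tilde L$ is a density with the clean input marginal.

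The total variation cost is

$$\tfrac12\mathbb E_0|\Delta|\le\tfrac12\mathbb E_0|\bar c_\ell|\,\|g\|_{L^1}+O(m\mu)\le\big((1+\eta)(1-\eta)^{-\ell}+o(1)\big)\epsilon_\ell^{\rm lab}.$$

This is at most $\epsilon$ for small $\eta$.

The new coefficients fall into three ranges.

- For $1\le j\le\ell$, we have $\tilde c_j=c_j-\bar c_j$.
- For $\ell<j\le k$, we have $\|\tilde c_j\|_*\le Cm^{k-j}+C\mu t^{j-\ell}\le Cm^{k-j}$.
- By Parseval's identity, $\sum_{j>k}\|\tilde c_j\|_*^2\le\mathbb E_0[K^3(L_m-\Delta)^2]\le C$.

The left side of (A.1) is therefore at most $Cd^{-2k}+Cm^{2k}\sum_{j=J}^{k+1}x^j$, which proves (A.1).

*Case (G).* Let $M=A/m$ for a large constant $A$. We add outliers with law $\mathcal N(\pm M,1)$ in the coordinate $w$:

$$Z=\pi^+e^{Mw-M^2/2}+\pi^-e^{-Mw-M^2/2},\qquad\pi^\pm=\mathbf 1_G\Big(\frac{\sqrt{\ell!}\,(c_\ell)_-}{2M^\ell}+\frac{\sqrt{(\ell+1)!}\,(c_{\ell+1})_\mp}{M^{\ell+1}}\Big).$$

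By Lemma 9, $\|\pi^\pm\|_*\le Cm^k$ and $0\le\pi^\pm\le d^{o(1)}m^k$. The Hermite coefficients of $Z$ are $Z_j=(\pi^++(-1)^j\pi^-)M^j/\sqrt{j!}$. Since $\ell$ is even, on $G$ we have

$$c_{\ell+1}+Z_{\ell+1}=0,\qquad c_\ell+Z_\ell=(c_\ell)_++\sqrt{\ell+1}\,|c_{\ell+1}|/M.$$

With $g$ from Lemma 11(2), put

$$\Delta=\mathbf 1_G\Big((c_\ell+Z_\ell)g+\sum_{j=1}^{\ell-1}(c_j+Z_j)g_j+Z_0g_0\Big),\qquad\tilde L=L_m+Z-\Delta.$$

As before, $|\Delta|\le d^{o(1)}\mu^\eta\mathbf 1_G\le L_m/2$. Also $Z\ge0$ and $\tilde c_0=c_0$, so $\tilde L$ is a density and $\tilde L\ge L_m/2$.

Since $\mathbb E_0c_\ell=0$, we have $\mathbb E_0(c_\ell)_+=\frac12\mathbb E_0|c_\ell|$. Moreover, $\mathbb E_0|c_{\ell+1}|/M\le C'\mu/A$, where $C'$ denotes constants independent of $A$. The outliers and the terms $j<\ell$ cost $O(m\mu)$. The total variation cost is therefore at most

$$\big((1+\eta)(1-\eta)^{-\ell}(1+C'/A)+o(1)\big)\frac{2^{\ell-1}a_\ell}{4t_\ell^\ell}.$$

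The last fraction is $\epsilon_\ell^{\rm gen}$, so the cost is at most $\epsilon$ for small $\eta$ and large $A$.

For $1\le j\le\ell+1$, we have $\tilde c_j=c_j\mathbf 1_{G^c}$, which contributes $Cd^{-2k}$ to (A.1). For $j\ge J$, the coefficients of $L_m-\Delta$ obey the bounds of case (L). Those of $Z$ contribute at most

$$Cm^{2k}\sum_{j\ge J}\frac{(A^2x)^j}{j!}\le Cm^{2k}x^Je^{A^2x}.$$

This proves (A.1). □

Let $Q$ be the law with density $\tilde c_0(y,s)$, which does not depend on $v$. Put $R_v=d\tilde P_v/dQ$ and $\beta=4K^2$. Proposition 12 gives $R_v\ge1/\beta$ and $\beta/\tilde c_0\le8K^3$. For independent uniform $v,v'$ and $\rho=\langle v,v'\rangle$, define

$$\Lambda=\mathbb E_Q[\beta(R_v-1)(R_{v'}-1)]=\sum_{j\ge1}\rho^j\,\mathbb E_0[\beta\tilde c_j^2/\tilde c_0].$$

**Lemma 13.** *For integers $1\le i\le d^{1-4r}$, we have $\|\Lambda\|_{L^{2i}}\le Ci^{J/2}/N_J$.*

**Proof.** The overlap satisfies $\mathbb Ee^{\lambda\rho}\le e^{\lambda^2/(2(d-1))}$. For $x=|\rho|/m^2$, it follows that

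$$\|x^J\|_{L^{4i}}\le C\big(i/(dm^4)\big)^{J/2},\qquad\|e^{Cx}\|_{L^{4i}}\le2e^{C'i/(dm^4)}=O(1).$$

Apply (A.1) and Cauchy–Schwarz. Finally, $m^{2k}(dm^4)^{-J/2}=1/N_J\ge d^{-2k}$. □

### A.4. SQ lower bound

**Proof of Theorem 3.** Fix a query $\phi$, and let $p_v$ be its mean under $\tilde P_v$. Let $V=\min_a\mathbb E_Q[(\phi-a)^2/\beta]$, and let $\bar\phi=\phi-a$ for the minimizing $a$. Since $1/\beta\le R_v$,

$$V\le\mathrm{Var}_{\tilde P_v}(\phi)\le p_v(1-p_v)\quad\text{for every }v.$$

Moreover, $p_v-\mathbb E_Q\phi=\mathbb E_Q[\bar\phi(R_v-1)]$. Cauchy–Schwarz in $L^2(Q^{\otimes2D})$, with weight $\beta^{\otimes2D}$, gives

$$\mathbb E_v(p_v-\mathbb E_Q\phi)^{2D}=\big\langle\bar\phi^{\otimes2D},\,\mathbb E_v(R_v-1)^{\otimes2D}\big\rangle\le V^D(\mathbb E\Lambda^{2D})^{1/2}.$$

By Markov's inequality, the answer $\mathbb E_Q\phi$ is invalid with probability at most $(n\|\Lambda\|_{L^{2D}})^D$. By Lemma 13 and (4.2), this is at most $e^{-D}$ for small $c$.

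Let the oracle answer $\mathbb E_Q\phi$ whenever that is valid, and $p_v$ otherwise. Condition on the algorithm's randomness. Except with probability $qe^{-D}$, its output is the fixed vector $\hat u_0$ obtained from the answers of $Q$. Finally, $|\langle\hat u_0,u\rangle|\le m+|\langle\hat u_0,v\rangle|$ and $\mathbb E\langle\hat u_0,v\rangle^2\le1/(d-1)$. Markov's inequality completes the proof. □

### A.5. Low-degree lower bound

**Proof of Theorem 4.** Expand $u^{\otimes p}$ using $u=m\theta+m'v$. Contracting $F$ with $\theta$ increases neither its norm nor its degree. It therefore suffices to prove

$$\mathbb E\langle F,v^{\otimes p}\rangle\le Cd^{-p/4}(\mathbb E\|F\|^2)^{1/2},\qquad p=1,2.$$

Denote the samples by $\omega_1,\dots,\omega_n$. For a function $f$ of one sample, write $f^S=\prod_{i\in S}f(\omega_i)$. We work with families $\mathsf X=(\mathsf X_S)_{|S|\le D}$, where $\mathsf X_S$ depends only on the samples in $S$. Define

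$$(\mathsf X*\mathsf Y)_T=\sum_{S\subseteq T}\mathsf X_S\mathsf Y_{T\setminus S},\qquad\|\mathsf X\|_{(a)}^2=\sum_Sa^{|S|}\,\mathbb E_Q[\beta^S\|\mathsf X_S\|^2].$$

*The certificate.* Put $\mathsf A_S=\mathbb E_v[v^{\otimes p}(R_v-1)^S]$. Put $\mathsf B_S=\mathbb E_v(R_v-1)^S$ for $S\ne\emptyset$, and $\mathsf B_\emptyset=0$. Let

$$\mathsf U=\sum_{j=0}^D(-1)^j\,\mathsf A*\mathsf B^{*j}.$$

Since $\mathsf B^{*(D+1)}=0$, we have $\mathsf U+\mathsf U*\mathsf B=\mathsf A$. Convolving with the all-ones family gives

$$\sum_{S\subseteq T}\mathsf U_S\,\mathbb E_vR_v^{T\setminus S}=\mathbb E_v[v^{\otimes p}R_v^T],\qquad|T|\le D.\tag{A.2}$$

Each $\mathsf U_S$ has zero $Q$-mean in each of its samples. Hence, given $v$, the function $W_S=\mathsf U_S/R_v^S$ has zero $\tilde P_v$-mean in each of its samples. Let $W=\sum_SW_S$.

If $F_T$ depends only on the samples in $T$, then $\mathbb E\langle W_S,F_T\rangle=0$ unless $S\subseteq T$. Equation (A.2) therefore gives $\mathbb E\langle W,F\rangle=\mathbb E\langle v^{\otimes p},F\rangle$. The $W_S$ are orthogonal, so

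$$\mathbb E\|W\|^2=\sum_S\mathbb E_v\mathbb E_Q\big[\|\mathsf U_S\|^2/R_v^S\big]\le\|\mathsf U\|_{(1)}^2.$$

*Its norm.* The sum defining $(\mathsf A*\mathsf B^{*j})_T$ has at most $(j+1)^{|T|}\le(2D)^{|T|}$ terms, each a product over disjoint sets. Cauchy–Schwarz and independence give

$$\|\mathsf A*\mathsf B^{*j}\|_{(1)}\le\|\mathsf A\|_{(2D)}\|\mathsf B\|_{(2D)}^j.$$

We use $\binom ni\le(en/i)^i$, Lemma 13 and $J\ge2$. For small $c$ in (4.2),

$$\|\mathsf B\|_{(2D)}^2\le\sum_{i=1}^D\binom ni(2D)^i\|\Lambda\|_{L^{2i}}^i\le\sum_{i\ge1}\Big(\frac{CnD^{J/2}}{N_J}\Big)^i\le\frac14.$$

Likewise,

$$\|\mathsf A\|_{(2D)}^2=\sum_{i=0}^D\binom ni(2D)^i\,\mathbb E[\rho^p\Lambda^i]\le\tfrac54\|\rho^p\|_{L^2}\le Cd^{-p/2}.$$

Thus $\|\mathsf U\|_{(1)}\le Cd^{-p/4}$, and Cauchy–Schwarz completes the proof. □

## Appendix B. Proof of the Information-Theoretic Upper Bound

**Proof of Theorem 5.** For a unit vector $e$, let $L_e=L(y,\langle e,z\rangle)$, and put $\lambda_i^2=\mathbb E\zeta_i^2$. Under $\nu\otimes\mathcal N(0,I_d)$,

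$$\|L_e-L_u\|_2^2=2\sum_{i\ge k}\lambda_i^2(1-\langle e,u\rangle^i),\qquad\sum_i\lambda_i^2\le\mathbb E_0K^2<\infty.$$

Thus $\mathrm{TV}(P_e,P_u)\to0$ as $\langle e,u\rangle\to1$, uniformly in $d$. Conversely, $\|L_e-L_u\|_3\le C$ and $\|\cdot\|_2^4\le\|\cdot\|_1\|\cdot\|_3^3$, so

$$\mathrm{TV}(P_e,P_u)\ge c\,(1-|\langle e,u\rangle|^k)^2.$$

Among $M$ candidate laws, the minimum-distance estimator [6, Chapter 6] returns one whose distance to $\tilde P$ is at most three times the best, plus $O(\sqrt{\log M/n})$. This holds with probability at least $1-1/M$. Apply it to the laws $P_e$ over a sufficiently fine net of the sphere, for which $\log M=\Theta(d)$. □

## Appendix C. Proofs of Upper Bounds

Near a threshold, the surviving signal is weaker than the false signals that the adversary can add. Both algorithms therefore first compute a *good list*: $\tilde O(1)$ unit vectors, one of which has overlap $\tilde\Omega(1)$ with $\pm v$.

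**Setup.** Write $\mu=\mu_\ell$. We use at most three independent batches, each of size $n=\lceil N_\ell\log^{C_*}d\rceil$. The constant $C_*$ is chosen last, and the logarithmic factors in $\tilde O,\tilde\Omega$ below do not depend on it.

We may assume that $\epsilon$ equals its upper limit. Then $\epsilon=O(\mu)$ and $\epsilon n\to\infty$. By maximal coupling, with probability $1-o(1)$ each batch is a clean batch with at most $\epsilon'n$ samples replaced, where $\epsilon'=(1+o(1))\epsilon$.

### C.1. Common tools

Let $H_j$ be the symmetric Hermite tensor, normalized so that $\langle H_j(z),e^{\otimes j}\rangle=h_j(\langle e,z\rangle)$ for unit $e$. Then $\mathbb E\langle H_j,A\rangle^2\le\|A\|_F^2$. For any $\psi(y,s)$ with $|\psi|\le1$, Lemma 2 gives

$$\mathbb E_{P_u}[\psi H_j(z_\perp)]=\mathbb E_0[\psi c_j]\,v^{\otimes j},\qquad|\mathbb E_0[\psi c_j]|\le Cm^{k-j},\qquad1\le j\le k.\tag{C.1}$$

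Gaussian hypercontractivity states that $\|q\|_{L^b}\le b^{k/2}\|q\|_{L^2}$ for $b\ge2$ and polynomials $q$ of degree at most $k$. Taking $b=C\log d$, we find $1\le\tau=\tilde O(1)$ such that

$$\mathbb E(|q|-\tau)_+\le d^{-k}\quad\text{whenever }\deg q\le k\text{ and }\mathbb Eq^2\le1.\tag{C.2}$$

Choose $\eta\in(0,1)$ with $(1-\delta)(1+\eta)^{k+1}\le1-2\delta/3$. Set $t=(1+\eta)t_\ell$ if $\ell<k$. Set $t=\log d$ if $\ell=k$, in which case $\epsilon t^k=o(a_k)$.

We will use mean-zero polynomials $p(w)=t^\ell q(w/t)$, where $q$ is monic of degree $\ell$ with bounded coefficients. For these, $p=\sum_{j=1}^\ell p_jh_j$ with $p_\ell=\sqrt{\ell!}$ and $|p_j|\le Ct^\ell$. Lemma 2 and the Gaussian tail bound give

$$\mathbb E_{P_u}[\psi p(w)]=\sqrt{\ell!}\,\mu\,\mathbb E_0[\psi b_\ell]+o(\mu),\qquad\mathbb E\big[|p(w)|\mathbf 1_{|w|>t}\big]\le Ct^\ell e^{-t^2/2}=o(\mu).\tag{C.3}$$

**Lemma 14 (Matrix sums).** *Let $X(z)$ be a matrix of polynomial size whose entries are polynomials of degree at most $k$. Let $(\psi_i,z_i)$ be i.i.d., with $z_i$ standard Gaussian and $|\psi_i|\le1$. Put $V=\max\{\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|\}$ and $V_F=\mathbb E\|X\|_F^2$. Then*

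$$\mathbb E\Big\|\frac1n\sum_i\psi_iX(z_i)-\mathbb E[\psi X]\Big\|=\tilde O\big(\sqrt{V/n}+\sqrt{V_F}/n\big).$$

**Proof.** For independent centered $d_1\times d_2$ matrices $S_i$ with sum $S$, the main theorem of [20] gives

$$\mathbb E\|S\|\le C\log(d_1+d_2)\Big(\max\{\|\mathbb ESS^\top\|,\|\mathbb ES^\top S\|\}^{1/2}+(\mathbb E\max_i\|S_i\|^2)^{1/2}\Big).$$

The first term in parentheses is at most $\sqrt{V/n}$. For the second, hypercontractivity with $b=\log n$ gives $\mathbb E\max_i\|X(z_i)\|_F^2\le n^{1/b}(2b)^kV_F$. □

In particular, unfold $H_j$ into a matrix with $a$ row indices and $j-a$ column indices. Summing the bound $\mathbb E\langle H_j,A\rangle^2\le\|A\|_F^2$ over basis vectors gives $V\le d^{\max\{a,j-a\}}$ and $V_F\le d^j$.

**Lemma 15 (Extracting a list).** *Let $X=Y+Z$, where $\|Y\|_F\le\Gamma\lambda$, $\|Z\|\le\lambda/4$ and $\Gamma\ge1$. Suppose $|e^\top Xe'|\ge\lambda$ for unit vectors $e,e'$. Then one of the top $R=\lceil16\Gamma^2\rceil$ left singular vectors of $X$ has overlap at least $1/(4\Gamma\sqrt R)$ with $\pm e$.*

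**Proof.** The $(R+1)$-st singular value of $X$ is at most $\Gamma\lambda/\sqrt R+\lambda/4\le\lambda/2$, and $\|X\|\le2\Gamma\lambda$. Let $\Pi$ project onto the top $R$ left singular vectors. Then $\lambda\le2\Gamma\lambda\|\Pi e\|+\lambda/2$, so $\|\Pi e\|\ge1/(4\Gamma)$. □

**Lemma 16 (From a list to recovery).** *Given a good list and a fresh batch from a general $\epsilon$-corruption, one can learn $u$ in polynomial time.*

**Proof.** For each $e$ in the list, consider the vector $\operatorname{sign}(\zeta_k(y))\,H_k(z)[e^{\otimes(k-1)}]\in\mathbb R^d$. Under $P_u$, its covariance is at most $I_d$ and its mean is $\mathbb E|\zeta_k|\,\langle e,u\rangle^{k-1}u$.

For any law with covariance at most $I_d$, the polynomial-time estimator of [10] finds the mean from $n$ samples with $\epsilon'n$ replacements. Its error is $O(\sqrt{\epsilon'}+\sqrt{d\log d/n})$ with probability at least $1-1/d$. Here this error is $d^{-\Omega(1)}$.

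By a union bound, every estimate lies within $d^{-\Omega(1)}$ of the line $\mathbb Ru$, and the longest has norm $\tilde\Omega(1)$. Return the longest estimate, normalized. □

If the sign of $\langle u,\theta\rangle$ is unknown, it suffices to merge the lists obtained from $\theta$ and $-\theta$.

### C.2. Label corruption

Let $\psi=\operatorname{sign}b_\ell(y,s)$ and $T_j=\mathbb E_{\tilde P}[\psi H_j(z_\perp)]$, unfolded with one row index. The algorithm forms empirical versions $\hat T_j,\hat T_j'$ from two batches. For every $1\le j\le\ell$, it lists the top $\tilde O(1)$ left singular vectors of $\hat T_j\hat T_j'^\top$.

**Proof of Theorem 6.** Let $\Delta(z)=\mathbb E_{\tilde P}[\psi\mid z]-\mathbb E_{P_u}[\psi\mid z]$. Then $|\Delta|\le2$ and $\mathbb E|\Delta|\le2\epsilon$.

*The tensors are small.* For $\|A\|_F=1$, (C.2) gives $|\mathbb E[\Delta\langle H_j,A\rangle]|\le2\epsilon\tau+2d^{-k}$. Together with (C.1), this gives $\|T_j\|_F=\tilde O(\mu)$ for all $1\le j\le\ell$.

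*Some signal survives.* Let $p$ attain $\chi_\ell(t)$. By (C.3), Lemma 10 and the choice of $\eta$,

$$\sum_{j=1}^\ell p_j\langle T_j,v^{\otimes j}\rangle=\mathbb E_{\tilde P}[\psi p(w)]\ge a_\ell-2\epsilon\chi_\ell(t)-o(\mu)\ge\delta a_\ell/2.$$

Hence some $j$ has $|\langle T_j,v^{\otimes j}\rangle|=\tilde\Omega(\mu)$. For this $j$, the matrix $Y=T_jT_j^\top$ satisfies $v^\top Yv=\tilde\Omega(\mu^2)$ and $\|Y\|_F=\tilde O(\mu^2)$.

*Sampling error.* Put $E=\hat T_j-T_j$ and $E'=\hat T_j'-T_j$. The inputs are still Gaussian, so Lemma 14 applies. Since $n\ge d$ and $\ell\ge2$, it gives $\mathbb E\|E'\|=\tilde O(\sqrt{d^{\ell-1}/n})$.

Now fix a matrix $B$ of the same shape as $T_j$, and let $X=H_jB^\top$. For unit $e$,

$$\mathbb E\|Xe\|^2\le d\|B\|^2,\qquad\mathbb E\|X^\top e\|^2\le\|B\|_F^2\le d\|B\|^2,\qquad\mathbb E\|X\|_F^2\le d^2\|B\|^2.$$

Lemma 14 therefore gives $\mathbb E\|EB^\top\|=\tilde O(\sqrt{d/n})\|B\|$, and likewise for $E'$. Use this with $B=T_j$ and, conditionally on the second batch, with $B=E'$. We obtain

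$$\mathbb E\|\hat T_j\hat T_j'^\top-Y\|=\tilde O\big(\mu\sqrt{d/n}+d^{\ell/2}/n\big)=\tilde O(\mu^2)\log^{-C_*/2}d.$$

For large $C_*$, Markov's inequality and Lemma 15 show that the list is good with probability $1-o(1)$. Lemma 16 completes the proof. □

### C.3. General corruption

Let $\ell$ be even and $\psi=\mathbf 1\{b_\ell(y,s)>0\}$. For a sample, let $X$ be the block-diagonal matrix whose blocks are $\psi H_j(z_\perp)$, $1\le j\le\ell$, each unfolded with $\lceil j/2\rceil$ row indices. Set

$$\lambda=\frac{\mu}{t^\ell\log d},\qquad\Xi=\mu\tau\log d,\qquad R=\lceil16\,\Xi^2/\lambda^2\rceil=\tilde O(1).$$

Let $\mathcal A$ be the set of matrices of rank at most $R$ and Frobenius norm at most $1$. A linear function can be maximized over $\mathcal A$ by a singular value decomposition.

**Algorithm 1: Low-rank filter.**

1. Set $\alpha_i=1$ for all $i$, and maintain $\hat X=\frac1n\sum_i\alpha_iX_i$.
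2. While some $A\in\mathcal A$ has $\langle A,\hat X\rangle>\Xi$, compute the scores $e_i=(|\langle A,X_i\rangle|-\tau)_+$. Multiply each $\alpha_i$ by $1-e_i/\max_{i':\alpha_{i'}>0}e_{i'}$.
3. Take the top $R$ left singular vectors of each block $\hat X^{(j)}$. Unfold each with one row index, and list its top $\tilde O(1)$ left singular vectors.

**Proof of Theorem 7.** A superscript $0$ denotes the coupled clean batch, and $\mathcal B$ is the set of replaced indices.

*Clean samples.* With probability $1-o(1)$, all $A\in\mathcal A$ satisfy

$$\Big|\frac1n\sum_i\langle A,X_i^0\rangle\Big|\le C\mu,\qquad\frac1n\sum_i\big(|\langle A,X_i^0\rangle|-\tau\big)_+\le\mu.\tag{C.4}$$

To see this, apply Lemma 14. Because $\ell$ is even, we have $V\le d^{\ell/2}$ and $V_F\le\ell d^\ell$. The expected deviation in operator norm is therefore $\tilde O(\mu)\log^{-C_*/2}d$, which is $o(\mu/\sqrt R)$ for large $C_*$. Matrices in $\mathcal A$ have nuclear norm at most $\sqrt R$, and $\|\mathbb EX^0\|_F\le C\mu$ by (C.1). This proves the first bound.

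For the second, $\langle A,X^0\rangle$ is $\psi$ times a polynomial of $L^2$ norm at most $1$. Each summand thus has mean at most $d^{-k}$ by (C.2). The map $x\mapsto(|x|-\tau)_+$ is 1-Lipschitz and vanishes at $0$. Symmetrization and contraction [16, Theorem 4.12] bound the expected uniform deviation by $4\sqrt R\,\mathbb E\|\frac1n\sum_i\varsigma_iX_i^0\|$, where the $\varsigma_i$ are independent signs. This is $o(\mu)$ by Lemma 14, and Markov's inequality gives (C.4).

*The filter removes little clean weight.* We show by induction that

$$\sum_{i\notin\mathcal B}(1-\alpha_i)\le\eta\sum_{i\in\mathcal B}(1-\alpha_i).\tag{C.5}$$

Under (C.5), the weight missing from the clean batch, through replacement or filtering, is at most $(1+\eta)\epsilon'n$. By (C.4), for any $A\in\mathcal A$,

$$\langle A,\hat X\rangle\le C\mu+3\epsilon'\tau+\frac1n\sum_{i\in\mathcal B}\alpha_ie_i.$$

If the loop continues, then $\frac1n\sum_{i\in\mathcal B}\alpha_ie_i\ge\Xi/2\ge\mu/\eta$. On the other hand, $\frac1n\sum_{i\notin\mathcal B}\alpha_ie_i\le\mu$ by (C.4). The update therefore preserves (C.5). Each iteration sets a positive weight to zero, so there are at most $n$ iterations.

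*Some signal survives.* Let $p$ be $2^{1-\ell}t^\ell\,\mathsf T_\ell(w/t)$ minus its Gaussian mean. Put $p^+=\max\{0,\max_{[-t,t]}p\}$ and $p^-=-\min_{\mathbb R}p\ge0$. For even $\ell$, we have $\mathsf T_\ell\ge-1$ on all of $\mathbb R$. Also $\int\mathsf T_\ell(w/t)\,d\gamma\le1+o(1)$. Hence

$$p^++p^-\le(1+o(1))\,2^{2-\ell}t^\ell.$$

Since $0\le\psi\le1$, an inserted sample contributes at least $-p^-$ to $\sum_i\alpha_i\psi_ip(w_i)$, wherever it lies. Therefore

$$\frac1n\sum_i\alpha_i\psi_ip(w_i)\ge\frac1n\sum_i\psi_i^0p(w_i^0)-(1+\eta)\epsilon'p^+-\epsilon'p^--\frac1n\sum_i|p(w_i^0)|\mathbf 1_{|w_i^0|>t}.$$

Because $\mathbb E_0b_\ell=0$, we have $\mathbb E_0[\psi b_\ell]=\frac12\mathbb E_0|b_\ell|$. By (C.3), the first average on the right has mean $a_\ell/2+o(\mu)$, and its standard deviation is $\tilde O(n^{-1/2})=o(\mu)$. The last average has mean $o(\mu)$.

For $\ell<k$, (4.1) gives $2^{2-\ell}t_\ell^\ell\,\epsilon_\ell^{\rm gen}=a_\ell/2$. For $\ell=k$, the two corruption terms are $o(a_k)$. In either case, with probability $1-o(1)$,

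$$\sum_{j=1}^\ell p_j\langle\hat X^{(j)},v^{\otimes j}\rangle\ge\delta a_\ell/4.$$

Thus some block has $|\langle\hat X^{(j)},v^{\otimes j}\rangle|\ge\lambda$.

*Extraction.* At termination, the best rank-$R$ approximation of this block has Frobenius norm at most $\Xi$. The remainder has operator norm at most $\Xi/\sqrt R\le\lambda/4$. By Lemma 15, one of the top $R$ left singular vectors has overlap $\tilde\Omega(1)$ with $\pm v^{\otimes\lceil j/2\rceil}$.

Apply Lemma 15 again to the unfolding of that vector, with $Z=0$. This shows that the list in step 3 is good, and Lemma 16 completes the proof. □
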